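# Minimax Estimation of Intergenerational Mobility in Lifetime Income under Any Observation Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intergenerational mobility concerns lifetime incomes, but data record only some years of each life. I determine how accurately the intergenerational elasticity (IGE) of total lifetime income can be estimated, for every pattern of missing years and without a model of income dynamics. Up to a logarithmic factor, the minimax error equals the value of a finite convex program that depends only on the observation design and the sample size. When years are observed independently with probability $p$, the root-$n$ rate holds uniformly in the length of working life if and only if $p\ge 1/2$. Below one half, the rate is $n^{-p/(2-2p)}$ up to logarithms. Above one half, a locally robust estimator gives valid inference with estimated propensities. The rank-rank slope is exponentially harder: its minimax error is of order $1/\log n$ for every $p<1$. The same gap appears in the identified sets generated by contiguous windows under short memory.

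## 1. Introduction

Mobility, inequality and welfare are usually defined in terms of the income that people receive over a lifetime. Panels and registers rarely contain every year of that income for two generations. How much of a working life must be observed has therefore been a central question since Solon (1992).

Existing answers rely on a model of income. Solon (1992), Mazumder (2005) and Haider and Solon (2006) use errors-in-variables models, and Mello, Nybom and Stuhler (2025) model income profiles. Nonlinear and rank-based measures have been recovered by restricting the measurement error (Kitagawa, Nybom and Stuhler, 2018; An, Wang and Xiao, 2022; Callaway et al., 2026). Entire histories can be recovered by restricting the dynamics (Arellano, Blundell and Bonhomme, 2017).

Puerta-Cuartas (2026) instead treats the problem as one of missing data. That paper defines permanent income as average log income, so that the IGE depends only on pairs of ages. It sets aside the log of total income, which depends on the joint distribution of all ages. Total income, however, is what enters a lifetime budget constraint, and its logarithm remains defined when some years have no income. Ranks of lifetime income also depend on all ages jointly.

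This paper solves the missing data problem for the IGE of total income. Consider estimating the share of families in which some binary event ever occurs, when the event is recorded only in the observed years. Theorem 1 shows that, for every observation design, the lifetime IGE is as hard to estimate as this share, up to a logarithmic factor. The difficulty of both is the value of a finite convex program, whose solution also gives the estimator.

I then evaluate the program for a working life of $T$ years.

- If each person is observed in one contiguous window, only complete histories contribute to the rate.
- If each person is observed at $k$ random ages, the identified set shrinks exponentially in $k^2/T$.
- If years are observed independently, there is a threshold at one half. With a coin toss for each year, the error is $O(n^{-1/2})$ uniformly in $T$, although only a fraction $4^{-T}$ of families have complete histories.

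Ranks behave differently. They are often preferred because they appear less sensitive to incomplete data (Chetty et al., 2014; Nybom and Stuhler, 2017). Theorem 4 shows that, without a model of income, the ordering is reversed. Under independent observation, accuracy $\varepsilon$ requires a sample polynomial in $1/\varepsilon$ for the IGE and exponential in $1/\varepsilon$ for the rank-rank slope. Theorem 5 finds the same gap for contiguous windows under an independence version of the assumptions of Puerta-Cuartas (2026).

The proofs use ideas from outside economics. Cohen (2017) uses the Laplace transform to reduce concave functions of sums to distinct counts in data streams. Cohen and Kaplan (2011) construct unbiased estimators of maxima from sampled entries. With independent missingness, the binary problem is called lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) found its threshold and exponent, and I adapt their complex-analytic method. The duality between linear estimators and two-point lower bounds comes from that paper and from Polyanskiy and Wu (2019). The contributions here are the two-sided equivalence between lifetime mobility and the binary problem for every design, a lower bound valid for short working lives, the inference procedure, and the results for ranks and windows.

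Section 2 defines the problem. Section 3 treats the IGE, Section 4 treats ranks, and Section 5 treats windows under short memory. Section 6 concludes. All proofs are in the Appendix.

## 2. Lifetime Income and the Limits of Pairwise Information

A *cell* is one age of one generation. Let $\mathcal C_f$ and $\mathcal C_c$ be the $T$ cells of the father and of the child, and let $\mathcal C=\mathcal C_f\cup\mathcal C_c$. Income in cell $t$ is $Y_t\ge0$, measured in levels and possibly discounted.

**Definition (Lifetime income and mobility).** For $g\in\{f,c\}$, let $S_g=\sum_{t\in\mathcal C_g}Y_t$ and $L_g=\log(1+S_g)$. The lifetime IGE is
$$\beta=\frac{\operatorname{Cov}(L_c,L_f)}{\operatorname{Var}(L_f)}.$$
The rank-rank slope $\rho$ is Spearman's correlation between $L_f$ and $L_c$.

The added currency unit keeps $L_g$ finite and changes log lifetime income by at most $1/S_g$. Remark A1 treats $\log S_g$ itself.

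Let $D\subseteq\mathcal C$ be the random set of observed cells, let $D_t=1\{t\in D\}$, and let $X$ be observed characteristics. The data are $n$ independent copies of $W=(Y\odot D,D,X)$, where $Y\odot D$ sets missing incomes to zero.

**Assumption 1-NP (Missing at Random).** $D\perp Y\mid X$.

The conditional law $\pi$ of $D$ given $X$ is the *design*. It is known, except in Section 3.3.

**Assumption 2-NP (Moments).** $\mathbb E[L_g^4]\le K$ for both generations, and $\operatorname{Var}(L_f)\ge1/K$.

Throughout, $K$ is fixed and exceeds an absolute constant. Dependence across ages and generations is unrestricted. I write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $K$ and on $p$ when it appears. In particular, $C$ does not depend on $n$ or $T$. The notation $a\asymp b$ means that both inequalities hold.

The minimax error is $R_n^\beta=\inf_{\hat\beta}\sup\mathbb E|\hat\beta-\beta|$, with the supremum over populations satisfying both assumptions. For $n=\infty$, let $R_\infty^\beta$ be the supremum of $|\beta-\beta'|$ over pairs of such populations that generate the same law of $W$. This is the largest diameter of an identified set.

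Pairs of ages determine the IGE of average log income. They do not determine even the sign of $\beta$.

**Proposition 1.** *For $T=3$ there are two populations with positive incomes such that:*

1. *any two of the father's incomes and the child's whole history have the same joint law in both;*
2. *the IGE of average log income is zero in both;*
3. *their lifetime IGEs are arbitrarily close to $4/7$ and $-4/7$.*

## 3. Identification, Estimation, and Inference for the Lifetime IGE

### 3.1 The Minimax Error of Any Design

Suppose that an event occurs in an unknown set of cells $A\subseteq\mathcal C$, and that only $(A\cap D,D)$ is seen. A *detector* is a real function $b(A\cap D,D)$ intended to estimate $1\{A\ne\emptyset\}$. For a design that does not depend on $X$, define
$$V_n^2=\inf_b\Big\{\max_A\big(\mathbb E_\pi[b(A\cap D,D)]-1\{A\neq\emptyset\}\big)^2+\frac1n\max_A\mathbb E_\pi\big[b(A\cap D,D)^2\big]\Big\}.\tag{1}$$
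This is a finite-dimensional convex program in which incomes do not appear. Taking $b=0$ gives $V_n\le1$.

**Theorem 1.** *For every $T$, every design that does not depend on $X$, and every $n\in\{1,2,\dots,\infty\}$,*
$$\frac{V_n}{\log^4(2T/V_n)}\ \lesssim\ R_n^\beta\ \lesssim\ V_n,$$
*where the left side is zero if $V_n=0$. For finite $n$ and a design that depends on $X$, the upper bound holds with $V_n=\sup_xV_n(\pi(\cdot\mid x))$.*

The estimator rests on a representation of the logarithm. Let $\Lambda(du)=e^{-u}du/u$ on $(0,\infty)$. For a measurable complex function $\varphi$ with $|\varphi|\le1$, put
$$\ell_\varphi(s)=\int(1-e^{-us})\,\varphi(u)\,\Lambda(du).$$
Frullani's integral gives $\ell_1(s)=\log(1+s)$. Let $\mathcal F$ consist of the variables $\ell_\varphi(S_g)$ and the products $\ell_\varphi(S_g)\ell_{\varphi'}(S_{g'})$. Their means include all the moments in $\beta$. For $m\in\mathcal F$ and $B\subseteq\mathcal C$, let $m(B)$ be the value of $m$ when incomes outside $B$ are set to zero.

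**Lemma 1 (Representation by unions).** *For each $m\in\mathcal F$ there are unique coefficients $\kappa_A=\kappa_A(Y)$ such that*
$$m(B)=\sum_{A\neq\emptyset}\kappa_A\,1\{A\cap B\ne\emptyset\}\quad\text{for all }B\subseteq\mathcal C.$$
*The norm $\|\kappa\|=\sum_A|\kappa_A|$ is at most $L_g$ for a single variable, and at most $3L_gL_{g'}$ for a product.*

The bound does not grow with $T$, although there are exponentially many coefficients. Each indicator can therefore be replaced by a detector at a bounded total cost. This gives the observable score
$$U_m=\sum_{\emptyset\ne A\subseteq D}\kappa_A(Y\odot D)\,\big[b(A,D)-b(\emptyset,D)\big].\tag{2}$$
The estimator takes $b$ from (1), averages (2) over families, and substitutes the averages into the formula for $\beta$.

**Corollary 1 (One window per person).** *Suppose that the observed ages of each generation form an interval. Let $q=\Pr(D=\mathcal C)$. Then, for finite $n$, $V_n\asymp\min\{1,(nq)^{-1/2}\}$.*

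**Corollary 2 (Scattered snapshots).** *Suppose that the two generations are observed at independent, uniformly chosen sets of $k<T$ ages. There are absolute constants $c_1,c_2>0$ such that*
$$e^{-c_1(1+k^2/T)}\le V_\infty\le3e^{-c_2k^2/T}.$$

Thus the placement of the observed years matters as well as their number. Windows of $T-1$ consecutive years leave $V_n$ bounded away from zero. Scattered observations make the identified set small once their number is a large multiple of $\sqrt T$.

### 3.2 The Threshold at One Half

**Assumption 3-IS (Independent Spells).** Given $X$, the cells are partitioned into spells. The partition may be random and unobserved. Given $X$ and the partition, each spell is either observed in full or not observed, independently of the others, and is observed with probability at least $p>0$.

Spells of one year describe independent nonresponse. Longer spells allow persistent gaps. For example, let participation in each generation follow an independent stationary Markov chain with exit probability $x$ and re-entry probability $e$, where $e+x\le1$. Such a chain redraws its state with probability $e+x$ each year, so the assumption holds with $p=e/(e+x)$.

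**Theorem 2.** *Let $\gamma=p/(2-2p)$.*

1. *Under Assumption 3-IS, $R_n^\beta\asymp n^{-1/2}$ if $p\ge1/2$, and $R_n^\beta\lesssim n^{-\gamma}$ if $p<1/2$.*
2. *Let $p<1/2$ and let $n$ be large. For every $T$ and every design that never records more than $pT$ of the father's ages,*
$$R_n^\beta\gtrsim n^{-\gamma}/(\log n)^4.$$
*The same bound holds if cells are observed independently with probability $p$ and $T\ge(\log n)^3$.*

Observing a fifth, a third or a half of the years gives the exponents $1/8$, $1/4$ and $1/2$. Below one half, no placement of $pT$ observations per father improves the exponent.

For fixed $T$, independent observation eventually gives the root-$n$ rate through complete histories, with a constant exponential in $T$. The theorem determines when this dependence on $T$ can be removed. The lower bound of Polyanskiy, Suresh and Wu (2017) for binary data is stated for a dimension at least of the order of the sample size. Part 2 needs a separate construction because working lives are much shorter.

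### 3.3 Locally Robust Estimation and Inference

Suppose now that the $D_t$ are independent given $X$, with unknown propensities $p_t(X)$. Let $\mu$ be the mean of $(L_f,L_c,L_f^2,L_fL_c)'$, so that $\beta=\beta(\mu)=(\mu_4-\mu_1\mu_2)/(\mu_3-\mu_1^2)$. For weights $v=(v_t)$, define
$$J_g(u)=\prod_{t\in\mathcal C_g}\big[1-v_t(1-e^{-uY_t})\big].$$
Let $F(v)$ have components
$$F_1=\int(1-J_f)\,d\Lambda,\qquad F_2=\int(1-J_c)\,d\Lambda,\qquad F_4=F_1F_2,$$
$$F_3=\iint\big[1-J_f(u)-J_f(u')+J_f(u+u')\big]\Lambda(du)\Lambda(du').$$
At $v_t=D_t/p_t(X)$, the vector $F$ is observable and exactly unbiased for $\mu$. Computing it requires only one- and two-dimensional integrals.

Following Chernozhukov et al. (2018, 2022), I add a correction for the estimated propensities:
$$\psi=F(D/p)-\sum_t\Big(\frac{D_t}{p_t(X)}-1\Big)\alpha_t(X),\qquad \alpha_t(X)=\mathbb E\Big[\frac{\partial F}{\partial v_t}(D/p)\,\Big|\,X,D_t=1\Big].$$
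Split the families into a fixed number of folds of equal size. Compute $\hat\psi_i$ with estimates $(\hat p,\hat\alpha)$ from the other folds. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of the $\hat\psi_i$. Put $\hat\beta=\beta(\hat\mu)$ and $\hat\sigma^2=\nabla\beta(\hat\mu)'\hat\Sigma\nabla\beta(\hat\mu)$.

**Assumption 4-LR (Regularity).**

1. The $D_t$ are independent given $X$, and $p_t,\hat p_t\in[p,1]$ for a fixed $p>1/2$.
2. $\mathbb E[L_g^5]\le K$, and $\nabla\beta(\mu)'\operatorname{Var}(\psi)\nabla\beta(\mu)\ge1/K$.
3. The $L^4$ norm of $\max_t|\hat p_t-p_t|$ and the $L^2$ norm of $\sum_t|\hat\alpha_t-\alpha_t|$ are $o_P(n^{-1/4})$.

**Theorem 3.** *Along any sequence of horizons $T$ and populations satisfying Assumptions 1-NP, 2-NP and 4-LR,*
$$\sqrt n(\hat\beta-\beta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

## 4. The Rank-Rank Slope

Ranks are unstable when many people have nearly equal incomes, so I add a density bound.

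**Assumption 5-R (Densities).** $L_f$ and $L_c$ have densities bounded by $K$.

Define $R_n^\rho$ in the same way as $R_n^\beta$, over populations that also satisfy this assumption.

**Theorem 4.** *There is an absolute constant $M_0$ such that the following hold for designs that do not depend on $X$.*

1. *For every design and every $n\le\infty$, $R_n^\rho\lesssim1/\log(2+1/V_n)$.*
2. *If some set of $M\ge M_0$ of the father's ages is fully observed with probability at most $1/(2n)$, then $R_n^\rho\gtrsim1/M$.*
3. *If cells are observed independently with probability $p\in(0,1)$, $n\ge2$, and $T\ge\max\{M_0,\log(2n)/\log(1/p)\}$, then*
$$R_n^\rho\asymp1/\log n.$$

*If the joint density of $(L_f,L_c)$ is also required to have $s$ bounded derivatives, part 2 holds with $M^{-(2s+1)}$ in place of $1/M$. In that case $M_0$ and the constants depend on $s$.*

No finite amount of smoothness therefore restores a polynomial rate uniformly in $T$. The result is compatible with the good behavior of ranks in particular datasets. It shows that this behavior depends on features of the income process beyond moments and finite smoothness.

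## 5. Contiguous Windows with Short Memory

By Corollary 1, short windows require restrictions on income dynamics. Puerta-Cuartas (2026) assumes that the father's prediction errors are uncorrelated on average beyond lag $h$, and that the child's are uncorrelated on average with the father's permanent income. Both populations in Proposition 1 satisfy these conditions. I therefore strengthen them to independence and impose the lag restriction on both generations.

**Assumption 6-SM (Short Memory).** Given $X$, the two income histories are independent. For some $h\ge1$, each generation and each age $a$, incomes up to age $a$ are independent of incomes after age $a+h$, given $X$.

Two populations *agree on windows of length $w$* if $X$ has the same law in both and, given $X$, so do each generation's incomes at any $w$ consecutive ages.

**Theorem 5.** *Let $h\le w\le T$. If two populations satisfy Assumptions 2-NP, 5-R and 6-SM and agree on windows of length $w$, then*
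$$|\beta-\beta'|\lesssim2^{-w/(27h)},\qquad|\rho-\rho'|\lesssim h/w.$$
*If $w/h\ge M_0$ and $T\ge w+2h$, some such pair has $|\beta-\beta'|\gtrsim e^{-8w/h}$, and some such pair has $|\rho-\rho'|\gtrsim h/w$.*

Neither measure is point identified in general. The ambiguity in the IGE falls exponentially with the window length, however long the working life, while the ambiguity in the rank-rank slope falls only inversely.

## 6. Conclusions

The design determines, through program (1), how well the lifetime IGE can be estimated without a model of income. The table collects the worst-case orders under the conditions of the theorems, omitting logarithmic factors for the IGE.

| Design | Lifetime IGE | Rank-rank slope |
|---|---|---|
| Independent years, $1/2\le p<1$ | $n^{-1/2}$ | $1/\log n$ |
| Independent years, $p<1/2$ | $n^{-p/(2-2p)}$ | $1/\log n$ |
| $pT$ random ages, $p<1$, $n=\infty$ | $e^{-\Theta(T)}$ | $1/T$ |
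| Windows with short memory, $n=\infty$ | $e^{-\Theta(w/h)}$ | $h/w$ |

The results have three limitations. The logarithmic gaps in Theorems 1 and 2 remain open. The least favorable populations for the IGE receive much of their income in a few years, so faster rates may be possible when such careers are excluded. Finally, I have not optimized the constants or studied finite-sample performance.

## References

An, Y., L. Wang and R. Xiao (2022). A nonparametric nonclassical measurement error approach to estimating intergenerational mobility elasticities. *Journal of Business & Economic Statistics* 40, 169–185.

Arellano, M., R. Blundell and S. Bonhomme (2017). Earnings and consumption dynamics: A nonlinear panel data framework. *Econometrica* 85, 693–734.

Buhrman, H., R. Cleve, R. de Wolf and C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. *Proceedings of FOCS*.

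Callaway, B., T. Li, I. Murtazashvili and E. Tsyawo (2026). Distributional effects with two-sided measurement error. arXiv:2107.09235.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. Newey and J. Robins (2022). Locally robust semiparametric estimation. *Econometrica* 90, 1501–1535.

Chetty, R., N. Hendren, P. Kline and E. Saez (2014). Where is the land of opportunity? *Quarterly Journal of Economics* 129, 1553–1623.

Cohen, E. (2017). HyperLogLog hyper extended: Sketches for concave sublinear frequency statistics. arXiv:1607.06517.

Cohen, E. and H. Kaplan (2011). Get the most out of your sample: Optimal unbiased estimators using partial information. arXiv:1109.1325.

de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation* 8, 943–950.

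Dvir, Z., A. Rao, A. Wigderson and A. Yehudayoff (2012). Restriction access. *Proceedings of ITCS*.

Haider, S. and G. Solon (2006). Life-cycle variation in the association between current and lifetime earnings. *American Economic Review* 96, 1308–1320.

Kitagawa, T., M. Nybom and J. Stuhler (2018). Measurement error and rank correlations. cemmap Working Paper CWP28/18.

Mazumder, B. (2005). Fortunate sons. *Review of Economics and Statistics* 87, 235–255.

Mello, U., M. Nybom and J. Stuhler (2025). A lifecycle estimator of intergenerational income mobility. IZA Discussion Paper 18329.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *Proceedings of FOCS*.

Nybom, M. and J. Stuhler (2017). Biases in standard measures of intergenerational income dependence. *Journal of Human Resources* 52, 800–825.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. arXiv:1702.05574.

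Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Puerta-Cuartas, A. (2026). Identification and estimation of intergenerational income mobility measures. arXiv:2609.04994.

Solon, G. (1992). Intergenerational income mobility in the United States. *American Economic Review* 82, 393–408.

## Appendix A: The Lifetime IGE

### A.1 Proof of Proposition 1

Let $B_1,B_2,B_3$ be independent fair bits with sum $N$. The father's incomes are $H^{B_t}$. The child earns $H^\chi$ each year, where $\chi=1\{N\text{ odd}\}$ in one population and $\chi=1\{N\text{ even}\}$ in the other.

Any two bits are independent of $\chi$, which gives parts 1 and 2. As $H\to\infty$, $L_f/\log H\to1\{N\ge1\}$ and $L_c/\log H\to\chi$. The limits have covariance $\pm1/16$, and the first has variance $7/64$. ∎

### A.2 Proof of Lemma 1

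Any representation satisfies $m(\mathcal C)-m(\mathcal C\setminus E)=\sum_{\emptyset\ne A\subseteq E}\kappa_A$ for all $E$. Uniqueness follows by Möbius inversion.

Let the random set $A_u$ contain each $t\in\mathcal C_g$ independently with probability $1-e^{-uY_t}$. Then
$$\Pr(A_u\cap B\ne\emptyset)=1-\exp\Big(-u\sum_{t\in B\cap\mathcal C_g}Y_t\Big).$$
Hence $\ell_\varphi(S_g)$ has coefficients $\kappa_A=\int\Pr(A_u=A)\varphi(u)\Lambda(du)$, and $\|\kappa\|\le\int(1-e^{-uS_g})\Lambda(du)=L_g$. For products, multiply two representations and use
$$1\{A\cap B\ne\emptyset\}1\{A'\cap B\ne\emptyset\}=1\{A\cap B\ne\emptyset\}+1\{A'\cap B\ne\emptyset\}-1\{(A\cup A')\cap B\ne\emptyset\}.\quad∎$$

**Remark A1.** Suppose that $S_g>0$ and that positive annual incomes are at least one unit. With the value zero assigned at $s=0$,
$$\log s=\int_0^\infty\big[(1-e^{-us})-(1-e^{-u})1\{s>0\}\big]\frac{du}u.$$
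The coefficients of the integrand have norm at most $2\min\{1,uS_g\}$. At most $S_g$ cells have positive income, and $A_u$ omits each with probability at most $e^{-u}$, so the norm is also at most $3S_ge^{-u}$. Integration gives $\|\kappa\|\le C(1+\log S_g)$. The upper bounds for $\beta$ in Theorems 1 and 2 thus hold with $L_g=\log S_g$. So do the lower bounds, after one unit is added to each person's first annual income.

### A.3 Two Auxiliary Lemmas

**Lemma A1.** *Suppose that statistics $\hat\mu_m$ satisfy $\mathbb E|\hat\mu_m-\mathbb E[m]|\le\varepsilon$ for all $m\in\mathcal F$. There are functions $\hat\beta,\hat\rho$ of these statistics, $\varepsilon$ and $K$ such that $\mathbb E|\hat\beta-\beta|\lesssim\varepsilon$ and, under Assumption 5-R, $\mathbb E|\hat\rho-\rho|\lesssim1/\log(2+1/\varepsilon)$. If two populations have means within $\varepsilon$ for all $m\in\mathcal F$, the same bounds hold for $|\beta-\beta'|$ and $|\rho-\rho'|$.*

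*Proof.* For $\beta$, truncate the four estimated moments to $[0,K]$ and bound the estimated denominator below by $1/K$. The resulting map is Lipschitz and is exact at the true moments.

For $\rho$, start from
$$\int(1-e^{-us})u^z\Lambda(du)=\Gamma(z)\big(1-(1+s)^{-z}\big).$$
This holds for $\operatorname{Re}z>0$ and extends analytically to $\operatorname{Re}z>-1$. At $z=-i\omega$, $\omega\neq0$, it gives $e^{i\omega L_g}=1-\ell_\varphi(S_g)/\Gamma(-i\omega)$ with $\varphi(u)=u^{-i\omega}$. Also $|\Gamma(i\omega)|^{-2}=\omega\sinh(\pi\omega)/\pi\le e^{4|\omega|}$. Therefore $\Phi(\omega,\omega')=\mathbb E[e^{i\omega L_f+i\omega'L_c}]$ has an estimator with mean absolute error at most $3e^{2|\omega|+2|\omega'|}\varepsilon$. Projection onto the unit disc preserves this bound.

We may assume that $r=\log(1/\varepsilon)$ is large. Put $d=\lfloor r^2/(8\pi)\rfloor$ and $\omega_j=\pi j/r$. Extend the sign function from $(-r,r)$ with period $2r$, and convolve it with a Jackson kernel of degree at most $d$. That kernel is a probability density with first absolute moment $O(r/d)$. The result is a polynomial $P(x)=\sum_{|j|\le d}a_je^{i\omega_jx}$ with $|P|\le1$, $|a_j|\le1$ and $\int_{-r}^r|P-\operatorname{sgn}|\lesssim1/r$.

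With primes denoting independent copies,
$$\rho=3\,\mathbb E\big[\operatorname{sgn}(L_f-L_f')\operatorname{sgn}(L_c-L_c'')\big].$$
Each difference has density at most $K$ and lies outside $(-r,r)$ with probability at most $2K/r^4$. Replacing both signs by $P$ therefore changes $\rho$ by $O(1/r)$, and gives
$$3\sum_{j,j'}a_ja_{j'}\,\Phi(\omega_j,\omega_{j'})\,\Phi(-\omega_j,0)\,\Phi(0,-\omega_{j'}).$$
Since $|\omega_j|\le r/8$, substituting the estimators and taking the real part adds an error $O(d^2e^{-r/2})=O(1/r)$.

For the last claim, use the means of one population as constant statistics. They are $\varepsilon$-accurate for both populations. ∎

**Lemma A2 (Le Cam).** *Suppose that two populations generate laws $P_0\pm\Delta$ for one family's data, with $\sum\Delta^2/P_0\le1/(8n)$. Then every estimator has, in one of them, mean absolute error at least one quarter of the difference between their parameters.*

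*Proof.* We have $\sum(\sqrt{P_0+\Delta}-\sqrt{P_0-\Delta})^2\le2\sum\Delta^2/P_0$. This squared Hellinger distance is subadditive over independent draws and bounds the squared total variation distance. The samples are thus within total variation $1/2$, and the two-point inequality gives the claim. ∎

### A.4 Proof of Theorem 1

Write $V=V_n$.

*Upper bound.* Let $n$ be finite. Choose $b$ with objective at most $2V^2$, measurably in $X$ if the design depends on $X$. The centered detector $\tilde b(A,D)=b(A,D)-b(\emptyset,D)$ has bias at most $3V$ and root mean square at most $3\sqrt nV$.

For the income vector $Y\odot D$, the set function in Lemma 1 is $B\mapsto m(B\cap D)$. By uniqueness, $\kappa_{A'}(Y\odot D)=\sum_{A:A\cap D=A'}\kappa_A(Y)$ for $A'\ne\emptyset$. Since $\tilde b(\emptyset,D)=0$,
$$U_m=\sum_{A\ne\emptyset}\kappa_A(Y)\,\tilde b(A\cap D,D).$$
Also $m=\sum_A\kappa_A(Y)$. Assumption 1-NP and Minkowski's inequality give
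$$\big|\mathbb E[U_m\mid Y,X]-m\big|\le3V\|\kappa\|,\qquad\mathbb E\big[|U_m|^2\mid Y,X\big]\le9nV^2\|\kappa\|^2.$$
By Lemma 1, $\mathbb E\|\kappa\|^2\le9K$. The sample mean of $U_m$ thus has mean absolute error at most $18\sqrt K\,V$, and Lemma A1 applies.

For $n=\infty$, two observationally equivalent populations have the same $\mathbb E[U_m]$. Taking detectors whose bias tends to $V$ shows that their means of $m$ differ by $O(V)$. Lemma A1 applies again.

*Lower bound, step 1: duality.* Assume $V>0$. Put $I(A)=1\{A\ne\emptyset\}$. For a signed measure $\nu$ on subsets of $\mathcal C$, let $\bar\nu$ be the induced measure of $(A\cap D,D)$, with $D$ drawn independently. Write $\nu(I)=\sum_A\nu(A)I(A)$, and similarly for other integrals. For $\|\nu\|_1\le1$ and a probability measure $Q$, define
$$G(b;\nu,Q)=2\nu(I)-2\bar\nu(b)-\|\nu\|_1^2+\bar Q(b^2)/n.$$
If the largest bias of $b$ is at most one, the maximum of $G$ over $(\nu,Q)$ is the objective in (1). Otherwise both exceed one. Hence $\inf_b\max G=V^2$.

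The function $G$ is continuous, convex in $b$, and concave in $(\nu,Q)$ on a compact convex set. By Sion's minimax theorem, some $(\nu,Q)$ satisfies
$$V^2=\inf_bG=2\nu(I)-\|\nu\|_1^2-n\chi^2,\qquad\chi^2=\sum\bar\nu^2/\bar Q.$$
For $n=\infty$, this means that $\bar\nu=0$ and the last term is absent.

With $\sigma^2=\|\nu\|_1^2+n\chi^2$, we get $\nu(I)=(V^2+\sigma^2)/2\ge V\sigma$. Replace $Q$ by $(Q+|\nu|/\|\nu\|_1)/2$ and $\nu$ by $\nu/(2\sigma)$. Then
$$|\nu|\le Q,\qquad\|\nu\|_1\le\tfrac12,\qquad\chi^2\le\tfrac1{2n},\tag{3}$$
and $\nu(I)\ge V/2$.

*Step 2: involving both generations.* Let $I_g(A)=I(A\cap\mathcal C_g)$. Since $I=I_f+I_c-I_fI_c$, one of $|\nu(I_f)|$, $|\nu(I_c)|$ and $|\nu(I_fI_c)|$ is at least $V/6$.

In the first case, push $\nu$ and $Q$ forward by $A\mapsto A\cup\mathcal C_c$. The new observation is a function of the old one, so $\chi^2$ does not increase, by Cauchy–Schwarz. The second case is symmetric. We may thus assume (3) and $|\nu(I_fI_c)|\ge V/6$.

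*Step 3: two populations.* Put $H=12/V$ and $\delta=\log^{-4}(1+eHT)$, so that $\delta<1/4$. Population $\theta\in\{-1,1\}$ has two kinds of families.

- With probability $1-\delta$, the child has no income and $L_f$ is a fair bit.
- With probability $\delta$, draw $A$ and signs $\eta_f,\eta_c$ with probability $[Q(A)+\theta\eta_f\eta_c\nu(A)]/4$. Set $Y_t=He^{(1+\eta_g)/2}1\{t\in A\}$ for $t\in\mathcal C_g$.

Summing over the other generation's sign shows that neither marginal law depends on $\theta$. Moreover, $\mathbb E[L_g^4]\le2$ and $1/8\le\operatorname{Var}(L_f)\le2$.

Let $d_g(A)$ be the increase in $L_g$ when $\eta_g$ moves from $-1$ to $1$. It equals $\log[(1+ex)/(1+x)]$ with $x=H|A\cap\mathcal C_g|$. Thus $d_g=0$ if $I_g=0$, and $1-1/H\le d_g\le1$ otherwise. The two values of $\mathbb E[L_fL_c]$ differ by
$$\frac\delta2|\nu(d_fd_c)|\ge\frac\delta2\Big(\frac V6-\frac{2\|\nu\|_1}H\Big)\ge\frac{\delta V}{24}.$$
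The IGEs therefore differ by at least $\delta V/48\gtrsim V/\log^4(2T/V)$.

Reveal each family's kind and signs to the researcher. The sum in Lemma A2 is then $\delta\chi^2\le1/(8n)$. For $n=\infty$, the two laws coincide. ∎

### A.5 Proof of Corollaries 1 and 2

For Corollary 1, the upper bound follows from $b=0$ and from $b=1\{D=\mathcal C\}I(A)/q$.

For the lower bound, let $E$ contain the first and last cells of both generations. Put $\nu(A)=(-1)^{|A|}2^{-|E|}$ for $A\subseteq E$, so that $|\nu(I)|\ge1/16$. The sum $\sum_A\nu(A)b(A\cap D,D)$ vanishes unless $E\subseteq D$, that is, unless $D=\mathcal C$. If $b$ has objective $v^2$, then $|\nu(I)-\bar\nu(b)|\le v$, and Cauchy–Schwarz gives $|\bar\nu(b)|\le\sqrt{nq}\,v$. Hence $v\ge1/[16(1+\sqrt{nq})]$.

For Corollary 2, I use the following theorem (Buhrman et al., 1999; de Wolf, 2008). For $2^{-T}\le\varepsilon\le1/3$, the least degree of a polynomial that approximates the OR function on $\{0,1\}^T$ uniformly within $\varepsilon$ is $\Theta(\sqrt{T\log(1/\varepsilon)})$.

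Let $e_k$ be the best error at degree $k<T$. The top Fourier coefficient of OR has modulus $2^{-T}$, so $e_k\ge2^{-T}$. The theorem then gives $e_k\ge e^{-c_1(1+k^2/T)}$. It also gives $e_k\le e^{-c_2k^2/T}$ whenever the right side is at most $1/3$.

The functions $A\mapsto\mathbb E[b(A\cap D,D)]$ are exactly the multilinear polynomials of degree at most $k$ in each generation's indicators. Restricting to $A\subseteq\mathcal C_f$ gives $V_\infty\ge e_k$. Approximating both factors of $1-I=(1-I_f)(1-I_c)$ gives $V_\infty\le3e_k$. The remaining case follows from $V_\infty\le1$. ∎

### A.6 Proof of Theorem 2

*Upper bounds.* Given $(D,X)$, draw the partition from its conditional law. Discard observed spells at random so that each spell is retained with probability exactly $p$. Let $J$ count the retained spells that meet $A$. Given the partition, $J$ is binomial with parameters $j$ and $p$, where $j=0$ if and only if $A=\emptyset$. For a sequence $a$, use the detector
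$$b=1-\mathbb E[a(J)\mid A\cap D,D,X].$$

If $p\ge1/2$, take $a(J)=(1-1/p)^J$. Then $\mathbb E[a(J)]=1\{j=0\}$ and $|a|\le1$, so $V_n\le2/\sqrt n$.

If $p<1/2$, put $\tau=1/(2p)-1>0$ and define the real sequence
$$a(J)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/(2p)}\Big(1-\frac1{p\zeta}\Big)^J\frac{e^{\lambda(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta.$$
On this line $|1-1/(p\zeta)|=1$, so $|a|\le e^{\lambda\tau}/(2\tau)$. Taking expectations replaces the first factor by $(1-1/\zeta)^j$.

Move the line to $\operatorname{Re}\zeta=1/2$. The residue at $\zeta=1$ is $1\{j=0\}$. On the new line, $|1-1/\zeta|=1$ and $|\zeta(\zeta-1)|=1/4+(\operatorname{Im}\zeta)^2$, so the remaining term has modulus at most $e^{-\lambda/2}$. With $\lambda=2\gamma\log n$, we have $e^{-\lambda/2}=e^{\lambda\tau}/\sqrt n=n^{-\gamma}$. Theorem 1 gives both upper bounds.

*Lower bound, step 1: reduction to counts.* Let $Q$ be a probability measure on the nonnegative integers, and let $\nu$ have total mass zero with $|\nu|\le Q$. Draw a fair sign $\xi$ and set $L_c=1+\xi$. Given $\xi$, draw $N$ from $Q+\theta\xi\nu$. Assign each of $N$ units of income to an independent, uniformly chosen age of the father. Then
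$$\beta_\theta=\theta\,\frac{\sum_N\nu(N)\log(1+N)}{\operatorname{Var}_Q(\log(1+N))}.\tag{4}$$
Taking $Q$ uniform on $\{0,1\}$ and $\nu(1)=-\nu(0)=1/(8\sqrt n)$, Lemma A2 gives $R_n^\beta\gtrsim n^{-1/2}$ even with complete data. This completes part 1.

Now fix $k\le pT$ observed ages. The number of units in those ages is binomial with parameters $N$ and $k/T$, and their locations are uniform. The data can therefore be simulated from $\xi$ and one binomial draw with parameters $N$ and $p$. Let $Q_p$ and $\nu_p$ be the images of $Q$ and $\nu$ under this binomial thinning. It suffices to arrange that $\sum\nu_p^2/Q_p\le1/(8n)$.

*Step 2: the measures.* Take $Q(N)=6\pi^{-2}(N+1)^{-2}$. As a function of $N$, $p\binom Njp^j(1-p)^{N-j}$ is a probability distribution under which $N+1$ has mean $(j+1)/p$. Jensen's inequality gives $Q_p(j)\ge pQ(j)$.

For $\lambda\ge1$, let
$$\Psi(z)=(1-z)^4\exp\Big(-\lambda\frac{1+z}{1-z}\Big)=\sum_Na_Nz^N.$$
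Each of $\Psi,\Psi',\Psi''$ is this exponential times a polynomial bounded by $76\lambda^2$ on the unit disc. For $|z|<1$ and $q\in(0,1]$, the exponential at $1-q+qz$ has modulus at most $e^{-\lambda(1-q)/q}$. By Cauchy's estimates, the coefficient of $z^j$ in $\Psi(1-q+qz)$ has modulus at most
$$C_0\lambda^2e^{-\lambda(1-q)/q}Q(j),$$
where $C_0$ is absolute.

Set $\nu(N)=a_N/(C_0\lambda^2)$. The case $q=1$ gives $|\nu|\le Q$. The total mass is zero because $\Psi(1^-)=0$. Thinning replaces $z$ by $1-p+pz$ in a generating function, so the case $q=p$ gives $\sum\nu_p^2/Q_p\le e^{-\lambda/\gamma}/p$. This is at most $1/(8n)$ when $\lambda=1+\gamma\log(8n/p)$.

*Step 3: separation.* By Frullani's integral and Fubini's theorem,
$$-\sum_Na_N\log(1+N)=\int\Psi(e^{-u})\Lambda(du)=\int_0^1\frac{\Psi(z)}{\log(1/z)}\,dz.$$
The integrand is positive, and $\Psi\ge e^{-\lambda-2}/16$ on $[1/(4\lambda),1/(2\lambda)]$. By (4),
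$$|\beta_1-\beta_{-1}|\gtrsim\frac{e^{-\lambda}}{\lambda^3\log(4\lambda)}\gtrsim\frac{n^{-\gamma}}{(\log n)^4}.$$
Lemma A2 gives the first claim of part 2.

For independent observation, put $p'=p+1/\log n$. By Hoeffding's inequality, all $n$ fathers have at most $p'T$ observed ages with probability at least $1-1/n$. Condition on the observed sets and apply the bound with $p'$. The exponent changes by $O(1/\log n)$, which affects only the constant. ∎

### A.7 Proof of Theorem 3

Work with one component of $F$, and let $m$ be the corresponding variable. Then
$$F(v)=m-\sum_{A\ne\emptyset}\kappa_A\prod_{t\in A}(1-v_t),\tag{5}$$
because both sides are multilinear and agree on $\{0,1\}^{\mathcal C}$.

Given $(Y,X)$, the variables $1-D_t/p_t$ are independent, centered and bounded by one. Hence $\mathbb E[\psi]=\mu$ and $\alpha_t=\mathbb E[\kappa_{\{t\}}\mid X]$. Also $|\psi|\le2\|\kappa\|+\mathbb E[\|\kappa\|\mid X]$, so $\psi$ has a uniformly bounded moment of order $5/2$.

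Condition on the training folds. Put $e_t=1-p_t/\hat p_t$, $\Delta_p=\max_t|\hat p_t-p_t|$ and $\Delta_\alpha=\sum_t|\hat\alpha_t-\alpha_t|$. Then $|e_t|\le\min\{1,2\Delta_p\}$. By (5),
$$\mathbb E[\hat\psi-\psi]=\mathbb E\Big[\sum_te_t(\hat\alpha_t-\alpha_t)-\sum_{|A|\ge2}\kappa_A\prod_{t\in A}e_t\Big].$$
Its modulus is at most $\mathbb E[2\Delta_p\Delta_\alpha+4\Delta_p^2\|\kappa\|]$, which is $o_P(n^{-1/2})$ by Cauchy–Schwarz.

Let $r=(1-p)/p<1$. If $|A\cap D|=j$, replacing $p_t$ by $\hat p_t$ changes the product in (5) by at most $4jr^{j-1}\Delta_p\lesssim\Delta_p$. Thus
$$|\hat\psi-\psi|\lesssim\Delta_p\big(\|\kappa\|+\mathbb E[\|\kappa\|\mid X]\big)+\Delta_\alpha.$$
By Hölder's inequality and $\Delta_p\le1$, the $L^2$ norm of the right side is $o_P(1)$.

Chebyshev's inequality on each fold now gives $\hat\mu=n^{-1}\sum_i\psi_i+o_P(n^{-1/2})$. The same $L^2$ bound and the law of large numbers give $\hat\Sigma-\operatorname{Var}(\psi)\to0$ in probability. Lyapunov's theorem and the delta method complete the proof, since $\mu$ is bounded and $\mu_3-\mu_1^2\ge1/K$. ∎

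## Appendix B: Ranks and Windows

### B.1 Proof of Theorem 4

Part 1 follows from the moment bounds in Section A.4 and Lemma A1. Part 3 follows from parts 1 and 2 and the bounds on $V_n$ in Section A.6. It remains to prove part 2 for a given integer $s\ge0$.

Let $E$ be the set of $M$ ages. Under a base law, draw independently:

- fair bits $B_t$ for $t\in E$, with sum $N$;
- a fair sign $\xi$;
- variables $Z$ and $Z'$ with a fixed $C^\infty$ density supported in $[1,2]$.

The father earns $Z/T+1\{t\in E\}B_t/M$ at age $t$, so $S_f=Z+N/M$. The child receives all income at the first age, with $L_c=1+\xi+Z'$. The base density $f_0$ of $S_f$ is supported in $[1,3]$, and each of its derivatives is bounded uniformly in $M$.

Put $\omega=\pi M$ and $a=M^{-s}/2$. Population $\theta\in\{-1,1\}$ has density
$$1+a\cos(\omega S_f)+\theta\xi a\sin(\omega S_f)$$
relative to the base law. Since $e^{i\omega S_f}=(-1)^Ne^{i\omega Z}$, averaging over any one bit removes both perturbations. This is therefore a probability density, and the data have the same law in both populations unless $E\subseteq D$. The samples are within total variation $n\Pr(E\subseteq D)\le1/2$. Assumptions 2-NP and 5-R hold, and the joint density has $s$ uniformly bounded derivatives.

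Let $G_0$ be the base distribution function of $S_f$. In both populations, integration by parts shows that the distribution function of $S_f$ is
$$G(x)=G_0(x)+\frac a\omega f_0(x)\sin(\omega x)+O(a/\omega^2).$$
The child's expected rank given $(\xi,S_f)$ is $1/2+\xi/4$. Hence
$$\rho_\theta=3\,\mathbb E[\xi G(S_f)]=3\theta a\int G(x)f_0(x)\sin(\omega x)\,dx.$$
Repeated integration by parts bounds the integral involving $G_0$ by $O(\omega^{-s-2})=O(a/\omega^2)$. Therefore
$$\rho_\theta=\frac{3\theta a^2}{2\omega}\Big(\int f_0^2+O(1/M)\Big).$$
Since $\int f_0^2\ge1/2$, the two slopes differ by at least a constant times $M^{-2s-1}$ when $M\ge M_0$. The two-point inequality completes the proof. ∎

### B.2 Proof of Theorem 5

*Step 1: Laplace transforms.* Fix $g$ and $u>0$, and condition on $X$. Divide the ages into consecutive blocks of length $h$, with the last possibly shorter. Let $J$ count the blocks that meet the set $A_u$ of Section A.2. Then $\Pr(J=0)=\mathbb E[e^{-uS_g}]$.

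Let $r=\lfloor w/h\rfloor$. Any collection of at most $r$ blocks splits into maximal runs of adjacent blocks. The runs are independent, and each covers at most $w$ ages. Thus $\mathbb E\binom Jj$ is the same in both populations for $j\le r$. In particular, so is $\lambda=\mathbb E[J]$.

The odd blocks are mutually independent, as are the even blocks. Hence $\Pr(J=0)\le e^{-\lambda/2}$. By Cauchy–Schwarz,
$$\mathbb E\binom J{r+1}\le2^{-r-1}\mathbb E[3^J]\le2^{-r-1}\big(\mathbb E[9^{J_{\rm odd}}]\,\mathbb E[9^{J_{\rm even}}]\big)^{1/2}\le2^{-r-1}e^{4\lambda}.$$
By Bonferroni's inequalities, the two values of $\Pr(J=0)$ differ by at most
$$\min\{e^{-\lambda/2},\,2^{-r-1}e^{4\lambda}\}\le2^{-(r+1)/9}\le\varepsilon:=2^{-w/(9h)}.$$
The first inequality uses the geometric mean with weights $8/9$ and $1/9$.

*Step 2: moments.* The two expectations of $(1-e^{-uS_g})(1-e^{-u'S_{g'}})$ differ by at most $3\varepsilon$. For $g=g'$, expand the product. For $g\ne g'$, use conditional independence.

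For $R\ge1$, restrict each integral defining $\ell_\varphi$ to $u\ge e^{-R}$. This set has $\Lambda$-measure at most $R+1$. The omitted part is bounded by
$$\min\{e^{-R}S_g,L_g\}\le e^{-R/2}+L_g1\{L_g>R/2\},$$
whose $L^2$ norm is $O(1/R)$. The two means of any $m\in\mathcal F$ therefore differ by $O(\varepsilon R^2+1/R)$. Take $R=\varepsilon^{-1/3}$ and apply Lemma A1 to obtain both upper bounds.

*Step 3: lower bounds.* Use the construction of Section B.1 with $s=0$, $M=\lceil w/h\rceil+1$, $E=\{h,2h,\dots,Mh\}$ and $X=(Z,\xi)$. Given $X$, any $M-1$ bits are independent and fair.

No window of length $w$ contains all of $E$, so the populations agree on windows. Any gap of $h$ ages with bits on both sides contains a bit, so Assumption 6-SM holds. Section B.1 gives $|\rho-\rho'|\gtrsim1/M\gtrsim h/w$.

For the IGE, use instead the density $1+\theta\xi(-1)^N$ relative to the same base law. The assumptions and the agreement on windows hold as before, and neither marginal law depends on $\theta$. Since $\mathbb E[(-1)^N]=0$ under the base law,
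$$\operatorname{Cov}_\theta(L_c,L_f)=-\theta\int\mathbb E[e^{-uZ}]\Big(\frac{1-e^{-u/M}}2\Big)^M\Lambda(du).$$
Restricting the integral to $[M,2M]$ bounds it below by $e^{-6M}(0.31)^M\log2\ge e^{-8M}$. Since $\operatorname{Var}(L_f)$ is bounded and $M\le w/h+2$, it follows that $|\beta-\beta'|\gtrsim e^{-8w/h}$. ∎
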